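# The Value of Knowing the Utility in Robust Bin Packing over Chance Constraints

Claude

*Autonomous unpublished manuscript*

This paper asks how much a robust planner's guarantee would improve if the ambiguous utility function were revealed before the decision is made. Equivalently, it asks how much a lottery over assignments gains over a single assignment. We study chance-constrained bin packing with $m$ identical bins, a fixed distribution on $S$ scenarios, bounded loads, and Lipschitz concave utilities. In the worst case the gain is linear in $m$. If the single assignment may use bins of capacity $1+\eta$ instead of $1$, there is a threshold. The gain stays linear for $\eta\le(\log m)^{-a}$ with $a>1/R$, and it is $m^{1-1/S+o(1)}$ for $\eta\ge(\log m)^{-a}$ with $a<1/R$. Here $R$ is the largest size of a minimal set of scenarios that meets the service level. The upper bound is attained by one assignment that imitates the lottery for all utilities at once. The lower bounds hold for one fixed ambiguity set, defined by pointwise bounds and an $L_p$ ball.

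*Key words*: robust expected utility, chance constraint, bin packing, minimax gap, randomization

## 1. Introduction

A hospital that assigns surgeries to operating rooms must weigh idle time against overtime, and it seldom knows how these should be valued. Wang et al. (2025) model this situation by maximizing the worst-case expected utility over a set of concave functions, with a chance constraint on the overtime of each room. They give a mixed-integer reformulation, a convergence analysis, and a row generation algorithm.

A distinctive feature of their model is that all rooms share one unknown utility. The planner can therefore hedge within a single schedule, by loading some rooms to suit one utility and other rooms to suit another. One may expect that with many rooms this hedge is almost as good as knowing the utility. We show that the chance constraints can defeat the hedge, and we determine how much extra capacity restores it.

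### 1.1. Modeling Framework

There are $m$ bins of capacity $1$ and a set $\Omega$ of $S$ scenarios with probabilities $p_\omega>0$. Item $i$ has a nonzero size vector $\xi_i\in\mathbb R_+^\Omega$. The *load* of a multiset $C$ of items is $L(C):=\sum_{i\in C}\xi_i$. Given a risk level $\varepsilon\in[0,1)$, we call $C$ *$\eta$-feasible* if

$$\mathbb P\{\omega: L_\omega(C)\le 1+\eta\}\ge 1-\varepsilon .$$

An *assignment* $x=(C_1,\dots,C_m)$ partitions the items among the bins. Let $\mathcal X_\eta$ be the set of assignments whose bins are all $\eta$-feasible, so that $\mathcal X_\infty$ contains every assignment.

A *utility* is a concave function $u:[-1,1]\to[0,1]$ with $u(\pm1)=0$ and $u(0)=1$, extended by zero to the right of $1$. The total expected utility of $x$ is

$$F(x,u):=\sum_{j=1}^m\sum_{\omega\in\Omega}p_\omega\,u\big(L_\omega(C_j)-1\big).$$

For an ambiguity set $\mathscr U$ of utilities, we compare

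$$V_\eta:=\max_{x\in\mathcal X_\eta}\ \min_{u\in\mathscr U}F(x,u)\qquad\text{and}\qquad W:=\min_{u\in\mathscr U}\ \max_{x\in\mathcal X_0}F(x,u).\tag{1}$$

The value $V_0$ is that of problem (BP-RUM) of Wang et al. (2025). The value $W$ is the guarantee of a planner who learns $u$ before assigning the items. When $\mathscr U$ is convex and compact, the minimax theorem (Sion 1958) gives

$$W=\max_{\lambda}\ \min_{u\in\mathscr U}\ \sum_{x\in\mathcal X_0}\lambda_xF(x,u),\tag{2}$$

where $\lambda$ ranges over the *lotteries*, that is, the probability distributions on $\mathcal X_0$. Thus $W-V_0$ also measures the benefit of rotating among feasible schedules.

### 1.2. Illustrative Examples

**Multi-Item Newsvendor.** In the newsvendor model of Wang et al. (2025), each chance constraint is an upper bound on a continuous order quantity. The feasible set is convex and the objective is concave, so the maximum and the minimum commute. Learning the utility does not improve the guarantee.

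**Bin Packing.** Suppose that three bins can be loaded with idle times proportional to either $(3,3,0)$ or $(1,1,4)$. Some concave utilities prefer the first pattern and others prefer the second, so a coin toss can be better than both. With many independent copies of these bins, a single assignment can use each pattern half of the time. A large gap therefore requires item sizes that tie the copies together.

### 1.3. Literature Review

**1.3.1. Literature Review on Randomization under Ambiguity.** Optimization over sets of utility functions was developed by Armbruster and Delage (2015) and Hu and Mehrotra (2015), among others. Delage et al. (2019) studied when a random decision can reduce risk. Delage and Saif (2022) bounded and computed the value of randomization in mixed-integer distributionally robust problems, and Kawase and Sumita (2019) gave algorithms for robust lotteries. To our knowledge, the growth of this value with the number of bins has not been determined.

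For separable problems, the Shapley–Folkman lemma bounds such gaps in terms of the number of coupling constraints (Aubin and Ekeland 1976, Bi and Tang 2020). Bin packing has one coupling constraint per item, so this approach gives no sublinear bound.

**1.3.2. Literature Review on Rounding and Sensitivity.** Our upper bound uses the iterated rounding of Karmarkar and Karp (1982) and a grouping of vectors in the spirit of Epstein and Tassa (2003). A single round of grouping at precision $\delta$ loses roughly $m\delta+\delta^{-S}$, which leads to the exponent $S/(S+1)$.

For classical bin packing, the additive gap of the configuration linear program is at most logarithmic (Hoberg and Rothvoss 2017) and was recently shown to be unbounded (OpenAI 2026, Doron-Arad 2026). These results count extra bins. In our problem the number of bins is fixed, and a lower bound must come from a mixture of actual feasible assignments.

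We restore feasibility by a sensitivity argument (Cook et al. 1986), based on the Steinitz lemma as in Eisenbrand and Weismantel (2020) and Eisenbrand et al. (2018). Sanders et al. (2009) used sensitivity in this way for one-dimensional scheduling. Applied to the full size vectors, the method yields a bound exponential in $\eta^{-S}$. We show that the correct power is $R$.

Doubling chains are a known source of exponential sensitivity. Berndt et al. (2021) use them for configuration programs, with an objective that excludes unwanted configurations. The preprint arXiv:2612.11324 uses a labeled chain to prove an exponential lower bound on migration in one-dimensional scheduling. Our Theorem 3 also uses a doubling chain. Our labels rely on the construction of Behrend (1946), and related sum-free encodings appear in Jansen et al. (2013).

### 1.4. Contributions of This Paper

All results concern a fixed scenario distribution, bounded loads, and Lipschitz utilities (Assumption 1 below).

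- We round any lottery to one $\eta$-feasible assignment in the same $m$ bins. The error is at most $m^{1-1/S+o(1)}+\exp(\eta^{-R+o(1)})$ for all utilities simultaneously, whatever the number of items.
- We show that both exponents are optimal, for every scenario distribution and risk level. The first term is needed even if the single assignment may ignore the chance constraints.
- We deduce that the worst-case gap $W-V_0$ is linear in $m$, and that the capacity tolerance at which it becomes sublinear is $(\log m)^{-1/R+o(1)}$.

### 1.5. Organization

Section 2 states the assumptions and defines the worst-case gap. Sections 3 and 4 give the upper and lower bounds, and Section 5 combines them. Section 6 concludes. The lemmas and theorems are proved in Appendix A.

## 2. Model Formulation

We fix $\Omega$, the probabilities $p_\omega$, the level $\varepsilon$, a number $\Lambda\ge2$, and an exponent $p\in[1,\infty)$. The positive constants $c$ and $K$, and those implicit in $O(\cdot)$, depend only on these data and may change between statements.

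**Assumption 1.** *(i) $\mathcal X_0$ is nonempty, and every bin of every assignment in $\mathcal X_0$ has load at most $2$ in every scenario. (ii) $\mathscr U$ is a nonempty convex set of $\Lambda$-Lipschitz utilities that is closed under uniform convergence.*

Part (i) says that feasible outcomes lie in the domain $[-1,1]$ of the utilities. Part (ii) makes $\mathscr U$ compact, so (2) holds. They correspond to the range and bounded-derivative assumptions of Wang et al. (2025). We define

$$G(m,\eta):=\sup\,(W-V_\eta),$$

where the supremum is over all item lists and ambiguity sets that satisfy Assumption 1 with $m$ bins. Clearly $G(m,\eta)\le m$, and $G$ is nonincreasing in $\eta$.

A set $A\subseteq\Omega$ is a *cover* if $\mathbb P(A)\ge1-\varepsilon$. Let $R$ be the largest cardinality of an inclusion-minimal cover. Then $1\le R\le S$, and for equally likely scenarios $R=\lceil(1-\varepsilon)S\rceil$.

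## 3. Upper Bound Analysis

We first round most of the bins with small changes to their loads, and then repair the remaining ones. Let $|\cdot|$ denote the $\ell_1$ norm of a vector, and let $H:=2S+1$. By Assumption 1, every item has $|\xi_i|\le 2S$.

### 3.1. Item Classes

Given a precision $\delta\in(0,1/2]$, partition the unit simplex of $\mathbb R^\Omega$ into $O(\delta^{1-S})$ convex cells of diameter at most $\delta$. Put $\rho:=\delta^S$.

- An item with $|\xi_i|\le\rho$ is *small*. Its class is given by the cell containing $\xi_i/|\xi_i|$, and its *length* is $|\xi_i|/\rho$.
- Any other item is *large*. Its class is given by that cell together with $\lfloor\log_{1+\delta}|\xi_i|\rfloor$, and its length is $1$.

There are $O(\delta^{-S}\log(1/\delta))$ classes. Let $a_g(C)$ be the total length of the items of class $g$ in $C$. Lemma 1 shows that these numbers nearly determine the load.

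**Lemma 1.** *Suppose that $a_g(C')\le a_g(C)$ for every large class and $a_g(C')\le a_g(C)+2$ for every small class. Then $|(L(C')-L(C))^+|\le2\delta|L(C)|+O(\delta)$.*

### 3.2. Rounding and Repair

A *fractional packing* of an item set $I$ is a finitely supported family of weights $f_C\ge0$ on multisets of items from $I$ that covers each item with total weight $1$, counting multiplicity. Its *mass* is $\sum_Cf_C$. A *$t$-perturbation* of $f$ is obtained by moving weight only between multisets whose loads are within distance $t$.

**Lemma 2.** *There is a constant $K_0\ge1$ with the following property. Let $f$ be a fractional packing of $I$ with integer mass $k$, supported on multisets with $|L(C)|\le H$, and let $\delta\in(0,1/2]$. Then some $K_0\delta$-perturbation of $f$ consists of an assignment of a subset of $I$ to $k-k'$ bins and a fractional packing of the remaining items with integer mass $k'\le K_0\delta^{-S}\log(1/\delta)$.*

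Repeated use of Lemma 2 leaves a few bins that may violate the chance constraints. The next lemma repairs them. Its cost depends on $R$ because each bin only needs to be controlled on one minimal cover.

**Lemma 3.** *Let Assumption 1(i) hold and let $\eta\in(0,1]$. Suppose that all bins of an assignment $x$ satisfy $|L(C)|\le2H$, and that all but $k$ of them are $\eta/2$-feasible. Then some assignment in $\mathcal X_\eta$ differs from $x$ in at most $k\exp(K\eta^{-R}\log^2(2/\eta))$ bins.*

**Theorem 1.** *Let Assumption 1 hold, with $m\ge2$ and $\eta\in(0,1]$. For every lottery $\lambda$ there is an $x^*\in\mathcal X_\eta$ such that every $\Lambda$-Lipschitz utility $u$ satisfies*

$$\Big|F(x^*,u)-\sum_x\lambda_xF(x,u)\Big|\le K\,m^{1-1/S}\log^2m+\exp\!\big(K\eta^{-R}\log^2(2/\eta)\big).\tag{3}$$

*In particular, $G(m,\eta)$ is at most the right-hand side of (3).*

The power utilities in the numerical study of Wang et al. (2025) are not Lipschitz. However, if a utility satisfies $u(t)\le(1-|t|)^\alpha$ with $0<\alpha\le1$, then concavity gives $|u(t)-u(t')|\le|t-t'|^\alpha$. For such utilities, the same proof gives (3) with $m^{1-\alpha/S}$ in place of $m^{1-1/S}$.

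## 4. Lower Bound Analysis

We arrange the items in a $6\times6$ array, so that a bin can be nearly full only if it takes a row or a column. The rows and the columns produce the two idle-time patterns of Section 1.2. Small tags on the item sizes then make it costly to mix rows with columns.

### 4.1. The Base Sizes and the Ambiguity Set

Index the cells of the array by $(a,b)\in\{0,\dots,5\}^2$. We call $(0,1),(1,0),(0,2),(2,0)$ the *token cells*. A *pattern* is a nonnegative matrix $P$ whose entries are multiples of $1/3$ on the token cells and integers elsewhere.

**Lemma 4.** *There are a matrix $s$, with entries in $(3/20,1/5)$ and all row and column sums equal to $1$, and a number $\gamma\in(0,1/20]$ with the following property. Every pattern $P$ other than the indicator of a row or a column satisfies $|\sum_{a,b}P_{ab}s_{ab}-1|\ge\gamma$.*

Fix such $s$ and $\gamma$. Put $\beta:=\gamma/200$, $\sigma:=1/(3-4\beta)$, and $r:=\sigma\beta/2$. The reference utility is

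$$u_0(t):=1-t,\qquad u_0(-t):=1-\sigma\big[t+(t-\beta)^++(t-3\beta)^+\big],\qquad t\in[0,1].$$

Let $\underline u$ be the piecewise linear interpolant of $u_0$ at $-1,-4\beta,-2\beta,0,1$, and define

$$\mathscr U^*:=\Big\{u\text{ concave on }[-1,1]\ \Big|\ \underline u\le u\le u_0,\ \ \int_{-1}^1|u-u_0|^p\le\frac{4r^{p+1}}{\sigma(p+1)}\Big\}.$$

This set has the form proposed by Wang et al. (2025). Its members agree with $u_0$ outside $(-4\beta,0)$, so their slopes lie in $[-1,3\sigma]$ and Assumption 1(ii) holds. For $u\in\mathscr U^*$, write $h_k:=u_0(-k\beta)-u(-k\beta)$.

**Lemma 5.** *As $u$ ranges over $\mathscr U^*$, the pair $h=(h_1,h_3)$ ranges over exactly $\{h\ge0:\|h\|_{p+1}\le r\}$.*

### 4.2. The Instance Associated with a Network

Choose a cover $A$ and integers $q\ge2$ and $D\ge1$. Put

$$Q:=\{0,\dots,q-1\}^D,\qquad M:=Dq^2(6q)^{\lceil D/|A|\rceil},\qquad \zeta:=\frac{\beta}{6M}.\tag{4}$$

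**Lemma 6.** *There is a map $\tau:Q\to\{0,\dots,M\}^\Omega$, whose coordinates outside $A$ vanish, with the following property. Let $1\le k\le6$ and $v,w,z_1,\dots,z_k\in Q$ with $\|v-w\|_2\le1$. If $\sum_i\tau(z_i)=(k-1)\tau(v)+\tau(w)$, then $\{z_1,\dots,z_k\}=\{v,\dots,v,w\}$ as multisets.*

A *network* consists of a set of *sites* $v\in Q$ with positive integer multiplicities $n_v$, and two lists $E_1,E_2$ of *links*. A link is a multiset $\{v,v,w\}$ of sites with $\|v-w\|_2\le1$. Each site $v$ must occur exactly $3n_v$ times in each list. Each list therefore has $n:=\sum_vn_v$ links.

For $m\ge6n$, the network defines the following items.

- Cell $(0,0)$ contains, for each site $v$, $n_v$ *headers* with tag $-6\tau(v)$.
- Cell $(k,k)$, for $k=1,2$, contains one header with tag $-2\tau(v)-\tau(w)$ for each link $\{v,v,w\}$ in $E_k$.
- Each token cell contains, for each site $v$, $3n_v$ *tokens* with tag $\tau(v)$.
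- Every other cell contains $n$ items with tag $0$.
- There are $m-6n$ *fillers*, with size and base size $1$ and tag $0$.

An item in cell $(a,b)$ has *base size* $s_{ab}$, except that a token has base size $s_{ab}/3$. Its size in scenario $\omega$ is

$$\text{base size}\;-\;\beta\,o_{ab}\;+\;\zeta\cdot\text{tag}_\omega\;+\;\zeta\cdot\mathbf 1(\text{the item is a header and }\omega\notin A),\tag{5}$$

where $o_{33}=o_{44}=1$, $o_{35}=o_{45}=2$, and all other $o_{ab}$ are zero. There are fewer than $8m$ items. Their base sizes sum to $m$, and their tags sum to zero.

A *row bin* consists of three items from each token cell and one item from each other cell of a single row. *Column bins* are defined in the same way. A bin is *regular* if it is a row bin, a column bin, or a single filler. It is *perfect* if it is regular and its tags sum to zero. By Lemma 6, the tokens in a perfect bin have exactly the sites named by its header.

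Let $\Psi(y):=2r\,\|(y,n-y)\|_{1+1/p}$. Lemma 7 shows that an assignment falls short of $W$ when it is unbalanced between rows and columns, and also when it has imperfect bins.

**Lemma 7.** *The instance satisfies Assumption 1 with $\mathscr U=\mathscr U^*$. Let $x$ be any assignment, let $Z$ be its number of imperfect bins, and let $y$ be the largest number of its row bins that belong to the same row. Then:*

*(i) The imperfect bins hold at most $20Z$ items, and the number of perfect bins of row $0$ lies in $[y-Z,y]$.*

*(ii) If $A=\Omega$ or $Z=0$, then*

$$W-\min_{u\in\mathscr U^*}F(x,u)\ \ge\ \Psi(y)-\Psi(n/2)+c\,\zeta Z .$$

### 4.3. Two Networks

In the first network every balanced cut is large, so a balanced assignment has many imperfect bins.

**Theorem 2.** *For every sufficiently large $m$, there is an instance with $m$ bins and ambiguity set $\mathscr U^*$ that satisfies Assumption 1 and has*

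$$W-V_\infty\ \ge\ m^{1-1/S}\,e^{-K\sqrt{\log m}} .$$

The second network is a path with doubling multiplicities. On it, the chance constraints make one bin dictate the choice between rows and columns for all the others.

**Theorem 3.** *There is an $\eta_0>0$ such that, for all $m\ge6$ and $\eta\in(0,\eta_0]$, some instance with $m$ bins and ambiguity set $\mathscr U^*$ satisfies Assumption 1 and has*

$$W-V_\eta\ \ge\ c\,\min\Big\{m,\ \exp\!\big(\eta^{-R}e^{-K\sqrt{\log(1/\eta)}}\big)\Big\}.$$

## 5. The Tolerance Threshold

Take $\eta=(\log m)^{-a}$. If $aR>1$, the minimum in Theorem 3 equals $m$ for large $m$. If $aR<1$, the second term of (3) is $m^{o(1)}$, and the first term matches Theorem 2. Since $G$ is monotone in $\eta$, we obtain the following answer to our question.

**Corollary 1.** *Fix $a>0$ and let $m\to\infty$.*

*(i) If $a>1/R$, then $cm\le G(m,\eta)\le m$ for all $0\le\eta\le(\log m)^{-a}$.*

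*(ii) If $a<1/R$, then $G(m,\eta)=m^{1-1/S+o(1)}$, uniformly for $(\log m)^{-a}\le\eta\le\infty$.*

With exact capacities, knowing the utility can therefore be worth a constant amount per bin, however many bins there are. Against a single assignment with any fixed positive tolerance, its worst-case value per bin is $m^{-1/S+o(1)}$. The risk level determines the exponent of the threshold, but it has no effect on the exponent of the gap above the threshold.

## 6. Concluding Remarks

We determined two exponents for the minimax gap of robust concave utility bin packing. The exponent $1-1/S$ governs the cost of imitating the loads of a lottery, and the exponent $1/R$ governs the capacity needed to do so under chance constraints.

These are worst-case asymptotic results for a fixed scenario distribution. The constants in the lower bounds are small, and $\mathscr U^*$ is built for the proofs. We do not claim lower bounds for the power-utility sets used in practice. It remains open to determine the subpolynomial factors, and to treat a number of scenarios that grows with $m$.

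## Appendix A: Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 1

Two large items of the same class satisfy $|\xi'-\xi|\le2\delta|\xi|$. Match each large item of $C'$ to a distinct item of its class in $C$. The large items then contribute at most $2\delta$ times the total norm of the large items of $C$.

For a small class $g$, write $a=a_g(C)$ and $a'=a_g(C')$. This class contributes $\rho ae$ to $L(C)$ and $\rho a'e'$ to $L(C')$, where $e$ and $e'$ lie in its convex cell. Coordinatewise,

$$\rho a'e'-\rho ae\le\rho a(e'-e)+2\rho e',$$

and the right-hand side has norm at most $\delta\rho a+2\rho$. There are $O(\delta^{1-S})$ small classes and $\rho=\delta^S$, so summing gives the claim. □

### A.2. Proof of Lemma 2

We first describe a way of *dealing* items. Place some items of one class end to end on $(0,T]$, where $T$ is their total length. Mark each item at its right endpoint, and repeat the marks with period $T$. An interval $(t,t+a]$ receives the items whose marks it contains, with multiplicity.

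Consecutive marks are at most $1$ apart. Hence the length received differs from $a$ by less than $1$, and it equals $a$ when the class is large and $a$ is an integer. If $t$ is uniform on $(0,T]$, each item is received $a/T$ times on average.

Now partition $\{L\ge0:|L|\le H\}$ into $O(\delta^{-S})$ regions of diameter at most $\delta$. Let $T_g$ be the total length of class $g$ in $I$. Consider the nonnegative weights $f'$ on the support of $f$ that give each region the same total weight as $f$ does and satisfy $\sum_Cf'_Ca_g(C)=T_g$ for all $g$. They form a polytope that contains $f$.

Take a vertex $f'$ of this polytope. It is a $\delta$-perturbation of $f$ and has $O(\delta^{-S}\log(1/\delta))$ positive entries. Write $f'_C=\lfloor f'_C\rfloor+\varphi_C$. Then $k':=\sum_C\varphi_C$ is an integer of the required size.

Create $\lfloor f'_C\rfloor$ bins for each $C$. Deal each class $g$ to these bins, using consecutive intervals of lengths $a_g(C)$ that start at $0$. The intervals cover $(0,T_g-B_g]$, where $B_g:=\sum_C\varphi_Ca_g(C)$. The remaining items of class $g$ thus have total length $B'_g\in[B_g,B_g+1)$. Moreover, $B'_g=B_g$ if the class is large or $B_g=0$. In particular, no items remain if $k'=0$.

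If $k'\ge1$, deal the remaining items afresh. Replace each $C$ by the random multiset that receives, in each class $g$ with $B'_g>0$, a uniformly shifted interval of length $a_g(C)+(B'_g-B_g)/k'$. Spread the weight $\varphi_C$ according to the law of this multiset. Each remaining item of class $g$ is then covered with total weight

$$\frac1{B'_g}\sum_C\varphi_C\Big(a_g(C)+\frac{B'_g-B_g}{k'}\Big)=1.$$

So we obtain a fractional packing of the remaining items with mass $k'$.

In both constructions, $a_g$ is preserved for large classes and changes by less than $2$ for small classes. Lemma 1, applied in both directions, shows that each load moves by $O(\delta)$. □

### A.3. Proof of Lemma 3

Let $\delta$ be a sufficiently small constant multiple of $\eta$. Fix $x^0=(C^0_1,\dots,C^0_m)\in\mathcal X_0$. Call the $k$ bins excluded in the statement *exceptional*.

*Step 1: Bounding the number of items per bin.* Whenever a bin of $x$ holds two items of the same small class, each of length at most $1/2$, merge them. The merged item stays in the class because the cells are convex. At the end, each bin has at most one item of length at most $1/2$ in each small class. We call such items *crumbs*. It suffices to prove the lemma for the merged items.

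Define an assignment $x^1$ of the merged items as follows. Large items are placed as in $x^0$, and crumbs are placed as in $x$. The other items of a small class $g$ are dealt by consecutive intervals with lengths proportional to $a_g(C_j^0)$. The $j$th interval has length at most $a_g(C^0_j)$, so bin $j$ of $x^1$ holds length at most $a_g(C^0_j)+3/2$ of class $g$.

By Lemma 1, every bin of $x^1$ is $\eta/2$-feasible and has $|L|\le2H$. Every item other than a crumb has norm greater than $\rho/2$. Hence every bin of $x$ and of $x^1$ holds at most $\kappa=O(\delta^{-S})$ items.

*Step 2: Coloring the items.* For each bin $C$ of $x^1$, and each nonexceptional bin $C$ of $x$, choose a minimal cover $A(C)$ on which the load is at most $1+\eta/2$. For an exceptional bin put $A(C)=\emptyset$. In all cases $|A(C)|\le R$.

For a given $A$, sort the restricted vectors $\xi_i|_A$ into groups. Those of norm at most $\delta/\kappa$ form one group. The others are grouped by direction and norm in the same way as large items, but in dimension $|A|$.

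The *color* of an item in a bin $C$ consists of $A(C)$ and the group of $\xi_i|_{A(C)}$. There are $N=O(\delta^{-R}\log(1/\delta))$ colors. Each item $i$ has a color $\chi(i)$ in $x$ and a color $\chi^1(i)$ in $x^1$.

Suppose that some items of a nonexceptional bin are replaced by items of the same colors. Then its load in each scenario of $A(C)$ increases by at most $4H\delta+\delta\le\eta/2$, so the new bin is $\eta$-feasible.

*Step 3: Finding a small exchange.* Let $d=2N+1$, and let $e_1,\dots,e_N$ be the unit vectors of $\mathbb Z^N$. Form the following family of vectors in $\mathbb Z^d$:

- $\big(\sum_{i\in C}e_{\chi(i)},\,0,\,1\big)$ for each bin $C$ of $x$;
- $\big(-e_{\chi(i)},\,e_{\chi^1(i)},\,0\big)$ for each item $i$;
- $\big(0,\,-\sum_{i\in C}e_{\chi^1(i)},\,-1\big)$ for each bin $C$ of $x^1$.

These vectors sum to zero and have maximum norm at most $\kappa$. We use the Steinitz lemma (Grinberg and Sevast'yanov 1980): for any norm on $\mathbb R^d$, vectors of norm at most $\kappa$ that sum to zero can be ordered so that all partial sums have norm at most $d\kappa$. In a minimal nonempty zero-sum subfamily, the nonempty partial sums are distinct. Such a subfamily therefore has at most $(2d\kappa+1)^d$ members.

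Partition the family into minimal zero-sum subfamilies, and take the union of those that contain an exceptional bin. This union consists of a set $\mathcal B$ of bins of $x$, a set $J$ of items, and a set $\mathcal B^1$ of bins of $x^1$. Because it sums to zero:

- $J$ has the same $\chi$-color counts as the contents of $\mathcal B$;
- $J$ has the same $\chi^1$-color counts as the contents of $\mathcal B^1$;
- $|\mathcal B|=|\mathcal B^1|$.

By the first property, the items of $J$ that lie outside $\mathcal B$ can be paired, color by color, with the items in $\mathcal B$ that are not in $J$. Replace each of the former by its partner. The bins outside $\mathcal B$ remain $\eta$-feasible, and they now hold exactly the items not in $J$.

By the other two properties, the items of $J$ can be substituted by color into the bins of $\mathcal B^1$, which packs $J$ into $|\mathcal B|$ bins that are $\eta$-feasible. The number of changed bins is at most

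$$|\mathcal B|+|J|\le k(2d\kappa+1)^d\le k\exp\big(K\eta^{-R}\log^2(2/\eta)\big).\qquad\square$$

### A.4. Proof of Theorem 1

Let $f_C$ be the expected number of bins equal to $C$ under $\lambda$. This is a fractional packing of mass $m$, supported on $0$-feasible sets with $|L(C)|\le2S$. The expected utility of the lottery is $\sum_Cf_C\phi_u(L(C))$, where $\phi_u(L):=\sum_\omega p_\omega u(L_\omega-1)$. The function $\phi_u$ is $\Lambda$-Lipschitz and takes values in $[0,1]$.

Put $\delta_t:=2^{t-T}\eta/(4K_0)$ for $t=0,\dots,T$, where $T\ge0$ is the least integer for which $\delta_0\le m^{-1/S}$. Apply Lemma 2 to $f$ with precision $\delta_0$, then to the remaining fractional packing with precision $\delta_1$, and so on. Stop early if no mass remains.

Each load moves by at most $K_0\sum_t\delta_t\le\eta/2$ in total. Thus all multisets that arise are $\eta/2$-feasible and satisfy $|L|\le H$, as Lemma 2 requires.

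Step $0$ acts on mass $m$, and step $t\ge1$ acts on mass at most $K_0\delta_{t-1}^{-S}\log(1/\delta_{t-1})$. The total utility therefore changes by

$$O\Big(m\delta_0+\sum_{t=0}^{T-1}\delta_t^{1-S}\log(1/\delta_t)\Big)=O\big(m^{1-1/S}\log^2m\big).$$

Here we used that $T\ge1$ implies $\delta_0>m^{-1/S}/2$, and hence $T=O(\log m)$.

The final fractional packing has mass $k=O(\eta^{-S}\log(2/\eta))$, and its items have total norm at most $Hk$. Place them one at a time in the $k$ remaining bins, always choosing a bin with the smallest $|L|$. These bins end with $|L|\le2H$, and the utility changes by at most $k$.

Finally, apply Lemma 3. Each changed bin alters the utility by at most $1$, which gives (3). The construction does not depend on $u$. Applying it to an optimal lottery in (2) bounds $W-V_\eta$. □

### A.5. Proof of Lemma 4

Let $\mathcal A$ be the affine space of matrices with all row and column sums equal to $1$. Suppose that a pattern satisfies $\langle P,s\rangle=1$ for all $s\in\mathcal A$. Then $P$ is orthogonal to every matrix with zero row and column sums. Hence $P_{ab}=\mu_a+\nu_b$ for some $\mu,\nu$ with $\sum_a\mu_a+\sum_b\nu_b=1$.

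We may normalize so that $\min_b\nu_b=0$, which gives $\mu\ge0$. Row $5$ and column $5$ contain no token cells, so $\nu$ and $\mu$ are integral. Therefore $P$ is the indicator of a row or a column.

If all entries of $s$ exceed $3/20$, every pattern with entry sum above $14$ has $\langle P,s\rangle>2$. There are finitely many other patterns. For each of them that is not a row or a column, the equation $\langle P,s\rangle=1$ defines a proper, possibly empty, affine subspace of $\mathcal A$. Choose $s\in\mathcal A$ outside these subspaces and close to the constant matrix $1/6$, and then choose $\gamma$ small enough. □

### A.6. Proof of Lemma 5

Let $u\in\mathscr U^*$ and $g:=u_0-u\ge0$. The pointwise bounds give $0\le h_k\le r$ for $k=1,3$. The slope of $u_0$ drops by $\sigma$ at $-k\beta$, so concavity of $u$ yields

$$g(-k\beta+t)+g(-k\beta-t)\ge2h_k-\sigma t,\qquad 0\le t\le\beta .$$

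Since $2h_k/\sigma\le\beta$, convexity of the $p$th power gives

$$\int_{-(k+1)\beta}^{-(k-1)\beta}g^p\ \ge\ 2\int_0^{2h_k/\sigma}(h_k-\sigma t/2)^p\,dt=\frac{4h_k^{p+1}}{\sigma(p+1)} .$$

Adding the cases $k=1,3$ shows that $\|h\|_{p+1}\le r$.

Conversely, given $h\ge0$ with $\|h\|_{p+1}\le r$, take $u(t)=u_0(t)-\sum_{k=1,3}(h_k-\sigma|t+k\beta|/2)^+$. This function replaces two corners of $u_0$ by chords. It is concave, lies between $\underline u$ and $u_0$, and attains equality in the integral bounds. □

### A.7. Proof of Lemma 6

Let $j=\lceil D/|A|\rceil$. Distribute the $D$ coordinates among the scenarios in $A$, with at most $j$ for each scenario. Let $\tau_\omega(v)$ be the integer whose digits in base $6q$ are the coordinates of $v$ given to $\omega$. For one scenario in $A$, add $(6q)^j\|v\|_2^2$. All values are at most $M$.

A sum of at most six such vectors produces no carries in the lowest $j$ digits. The equation in the lemma therefore implies

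$$\sum_iz_i=(k-1)v+w,\qquad \sum_i\|z_i\|_2^2=(k-1)\|v\|_2^2+\|w\|_2^2 .$$

It follows that $\sum_i\|z_i-v\|_2^2=\|w-v\|_2^2\le1$. Thus at least $k-1$ of the $z_i$ equal $v$, and the first identity shows that the remaining one equals $w$. □

### A.8. Proof of Lemma 7

Every base size exceeds $1/20$, and (5) changes it by at most $2\beta$. So in every scenario, the load of a bin lies within a factor $1\pm\gamma/5$ of its base load. In particular, a $0$-feasible bin has load at most $2$ in all scenarios.

Regular bins have base load $1$. By Lemma 4, and because a filler together with another item has base load above $1+1/20$, every irregular bin satisfies one of the following:

$$\begin{aligned}&\text{base load}\ge1+\gamma\ \text{ and }\ L_\omega\ge1+\gamma/2\ \text{ for all }\omega,\\ &\text{base load}\le1-\gamma\ \text{ and }\ L_\omega\le1-\gamma/2\ \text{ for all }\omega.\end{aligned}\tag{6}$$

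Define the *loss* of a bin as $1$ minus its expected utility. For $u\in\mathscr U^*$, the perfect bins have the following losses.

| Perfect bin | Load | Loss |
|---|---|---|
| Row or column $0,1,2$ | $1$ on $A$, and $1+\zeta$ off $A$ | $\zeta\,\mathbb P(\Omega\setminus A)$ |
| Row $3,4$ | $1-3\beta$ | $5\sigma\beta+h_3$ |
| Column $3,4$ | $1-\beta$ | $\sigma\beta+h_1$ |
| Column $5$ | $1-4\beta$ | $8\sigma\beta$ |
| Row $5$ or filler | $1$ | $0$ |

Each site $v$ occurs $3n_v$ times in each list. The items other than fillers can therefore be packed into $n$ perfect bins of each row, and also into $n$ perfect bins of each column. Both assignments lie in $\mathcal X_0$ because $A$ is a cover, so Assumption 1 holds.

Put $B:=10\sigma\beta n+3n\zeta\,\mathbb P(\Omega\setminus A)$. The fair lottery between these two assignments has total loss $B+nh_1+nh_3$. Lemma 5, Hölder's inequality, and (2) give

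$$W\ge m-B-\Psi(n/2).\tag{7}$$

*(i)* The imperfect bins of $x$ have total base load $Z$, so they hold at most $20Z$ items.

Let $z\le Z$ be the number of irregular bins. Let $y_a$ and $y'_b$ count the bins of row $a$ and of column $b$. The supply in cell $(a,b)$ gives $y_a+y'_b\le n$, and hence $y'_b\le n-y$. At most $m-6n$ regular bins are fillers, so

$$\sum_a(y-y_a)+\sum_b(n-y-y'_b)\le z,\tag{8}$$

and all terms on the left are nonnegative. Row $0$ thus has at most $y$ perfect bins, and at least $y_0-(Z-z)\ge y-Z$.

*(ii)* Bins of rows or columns $3,4,5$ carry no tags, and each loses at most $8\beta$. By (8), their total loss is at least

$$10\sigma\beta n+2yh_3+2(n-y)h_1-8\beta z .$$

If $Z=0$, the $3n$ bins with headers add $3n\zeta\,\mathbb P(\Omega\setminus A)$ to this amount.

If $A=\Omega$, we use the bound $1-u(t)\ge\min\{|t|,1\}/3$. By (6), each irregular bin loses at least $\gamma/6\ge8\beta+\zeta$. Each regular but imperfect bin has $|L_\omega-1|\ge\zeta$ for some $\omega$, so it loses at least $\zeta\min_\omega p_\omega/3$.

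In both cases,

$$m-F(x,u)\ge B+2yh_3+2(n-y)h_1+c\,\zeta Z .$$

By Lemma 5, the maximum of the right-hand side over $\mathscr U^*$ is $B+\Psi(y)+c\zeta Z$. Together with (7), this proves the claim. □

### A.9. Proof of Theorem 2

Take $A=\Omega$. Let $d:=2\lceil\sqrt{\log m}\,\rceil$, and let $q$ be the largest even integer with $6dq^{2d}\le m$. Put $D:=2d+2$ and $n:=dq^{2d}$. For large $m$, these choices and (4) give

$$4\le d\le q\le e^{\sqrt{\log m}},\qquad n\ge\frac{m}{6\cdot4^d},\qquad \zeta\ge m^{-1/S}e^{-O(\sqrt{\log m})}.\tag{9}$$

Let $\Gamma$ be the group of pairs $(z,i)$, where $z:\mathbb Z_d\to\mathbb Z_{q^2}$ and $i\in\mathbb Z_d$, with product

$$(z,i)(z',i')=\big(z+z'(\cdot-i),\ i+i'\big).$$

It has order $n$. Right multiplication by $g_1=(0,1)$ increases $i$ by one. Right multiplication by $g_2=(\mathbf 1_{\{0\}},0)$ increases $z(i)$ by one. Every element is a product of at most $2dq^2$ factors $g_1$ and $g_2$.

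Since $q$ and $d$ are even, the $q\times q$ grid contains cycles of lengths $q^2$ and $d$. Using one such cycle for each coordinate, identify $\Gamma$ with a subset of $Q$ so that $\|v-vg_k\|_2=1$ for all $v$ and $k=1,2$. Take these points as sites, with $n_v=1$. Let $E_k$ consist of the links $\{v,v,vg_k\}$ for $v\in\Gamma$. This is a network.

Let $x$ be any assignment, with $y$ and $Z$ as in Lemma 7. We claim that

$$W-\min_{u\in\mathscr U^*}F(x,u)\ge\frac{c\,\zeta n}{dq^2}.\tag{10}$$

If $y\notin[n/3,2n/3]$, then $\Psi(y)-\Psi(n/2)\ge cn$ by strict convexity and homogeneity of the norm. In this case, and also if $Z>n/12$, Lemma 7(ii) gives (10).

In the remaining case, let $U$ be the set of sites whose header lies in a perfect row bin. Lemma 7(i) gives $n/4\le|U|\le2n/3$.

Consider a link $\{v,v,w\}\in E_k$ with $v\in U$ and $w\notin U$. We show that the header of the link or the header of $w$ lies in an imperfect bin. Suppose otherwise. The header of $w$ is then in a perfect column bin, which holds all three tokens of site $w$ from cell $(k,0)$. So the header of the link cannot be in a perfect row bin. Likewise, the bin with the header of $v$ holds all three tokens of site $v$ from cell $(0,k)$. So the header of the link cannot be in a perfect column bin either, which is a contradiction.

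Each header is charged in this way by at most two links. By Lemma 7(i),

$$|Ug_1\setminus U|+|Ug_2\setminus U|\le40Z .$$

We finish with a standard expansion argument (see Babai and Szegedy 1992). Since $|Ugg'\setminus U|\le|Ug\setminus U|+|Ug'\setminus U|$, every $g\in\Gamma$ satisfies $|Ug\setminus U|\le80dq^2Z$. The average of $|Ug\setminus U|$ over $g\in\Gamma$ is $|U|(n-|U|)/n\ge3n/16$. Hence $Z\ge cn/(dq^2)$, and Lemma 7(ii) again gives (10). The theorem follows from (9) and (10). □

### A.10. Proof of Theorem 3

Let $A$ be a minimal cover with $|A|=R$. Put $j:=\lceil\sqrt{\log(1/\eta)}\,\rceil$ and $D:=Rj$, so that $M=Dq^2(6q)^j$. Let $q$ be the largest integer for which $\zeta>\eta$. If $\eta_0$ is small enough, then $q\ge2$.

The inequality $\zeta>\eta$ gives $q\le e^j$. Its failure at $2q$ gives $2^{j+2}M\ge\beta/(6\eta)$. Together these imply

$$|Q|=q^{Rj}\ge\eta^{-R}e^{-O(j)}.\tag{11}$$

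Let $T:=\min\{|Q|,\lfloor\log_2(1+m/6)\rfloor\}$. The grid $Q$ has a Hamiltonian path with unit steps. Take its first $T$ points $v_0,\dots,v_{T-1}$ as sites, with $n_{v_t}=2^t$. Then $n=2^T-1\le m/6$.

For $0\le t\le T-2$, put $3\cdot2^t$ copies of the link $\{v_{t+1},v_{t+1},v_t\}$ into $E_1$ if $t$ is even, and into $E_2$ if $t$ is odd. If a site $v$ is then missing from a list, add $n_v$ copies of $\{v,v,v\}$ to that list. Each site $v$ now occurs $3n_v$ times in each list.

Let $x\in\mathcal X_\eta$. Since $\eta<\zeta<\gamma/2$, the first alternative in (6) cannot occur. All base loads are therefore at most $1$. They sum to $m$, so all bins are regular.

A bin with a header has load $1+\zeta>1+\eta$ outside $A$. Because $A$ is a minimal cover, its load must be at most $1+\eta$ in every scenario of $A$. Its tag sum is an integer vector and $\zeta>\eta$, so this tag sum is nonpositive. The tags of all items sum to zero, and hence all bins are perfect.

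For a site $v$, let $\alpha(v)$ be the fraction of its $n_v$ headers that lie in row bins. Fix $t\le T-2$. Let $E_k$ be the list that contains the links $\{v_{t+1},v_{t+1},v_t\}$, and let $\alpha'$ be the fraction of their headers that lie in row bins.

For $v\in\{v_t,v_{t+1}\}$, count the $3n_v$ tokens of site $v$ in cell $(k,0)$. Bins of row $k$ hold $3n_v\alpha'$ of them, because no other link in $E_k$ contains $v$. Bins of column $0$ hold $3n_v(1-\alpha(v))$ of them. Thus $\alpha(v_t)=\alpha'=\alpha(v_{t+1})$.

Since $n_{v_0}=1$, the common value of $\alpha$ is $0$ or $1$. Lemma 7(i) now gives $y\in\{0,n\}$, and Lemma 7(ii) yields

$$W-V_\eta\ge\Psi(0)-\Psi(n/2)=\big(2-2^{p/(p+1)}\big)\,rn .$$

Finally, $n\ge2^{T-1}\ge\min\{2^{|Q|-1},\,m/24\}$, and (11) completes the proof. □
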